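\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathbb{E}_{x}}
\newcommand{\Et}{\mathbb{E}_{\mathrm{test}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Os}{O_{*}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Conditioning on the Context:\\
A Short Proof of Polynomial Equivalence for Transformers with MLPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

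\begin{document}
\maketitle

\begin{abstract}
A theorem of Demir and Do\u{g}an states that a Transformer with linear attention and a two-layer MLP head, whose first layer takes one gradient step, has asymptotically the same in-context learning (ICL) error as a polynomial model of finite degree. Its proof uses a spectral decomposition of the gradient, a conditional central limit theorem, imported universality theorems, and an extra differentiability hypothesis. We give a self-contained proof that needs none of these. Once the demonstrations in a prompt are fixed, the pre-activations are exactly Gaussian in the query, and we show that their pairwise correlations are small. For a fixed positive ridge penalty, or for any fixed penalty with the bounded second layer used in the original proof, the theorem then follows from a second-moment calculation. A sample-replacement argument extends it to vanishing and zero penalties with no constraint on the second layer, provided that the step-size condition holds with a power saving, every source occurs in training, and the interpolation threshold is avoided. We also weaken one of the original assumptions, which cannot be met as printed.
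\end{abstract}

\section{Introduction}

In-context learning (ICL) is the ability of a pretrained model to solve a new task from the examples in its prompt. Much of its theory concerns linear attention alone \cite{zhang,lu}. Demir and Do\u{g}an \cite{DD} added a nonlinear MLP head, feature learning through one gradient step, and a mixture of data sources. Their main result \cite[Theorem 4.12]{DD} says that the activation of the head can be replaced by a finite Hermite expansion plus independent Gaussian noise, with no asymptotic effect on the ICL error.

The existing argument has several layers. It splits the gradient into a spike and a remainder, using spectral bounds for heavy-tailed matrices. It then derives a conditional Gaussian equivalence from the central limit theorem of \cite{HL} and the universality proof of \cite{DDa}. It passes from training error to ICL error by assuming that a limiting objective is differentiable \cite[Assumption D.3]{DD}, and it reaches the polynomial model through \cite[Theorem 4]{DDa}. This leads us to ask:\newline
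\textit{(i) Can the two models be compared directly, with no Gaussian model between them? (ii) Can their ICL errors be compared without the additional hypothesis?}

Both answers are positive. The attention output is linear in the query, so given the context the pre-activations form a Gaussian vector, whatever the first-layer weights are. All we need from the gradient is a bound on the length of each row. Since the loss is quadratic, the comparison then rests on second moments, and no central limit theorem is required.

In summary, this paper does the following.
\begin{enumerate}[itemsep=0pt,leftmargin=0.6cm]
\item We prove the equivalence from two elementary lemmas, under weaker assumptions than those of \cite{DD} and in every regime that the original proof addresses (Theorem~\ref{thm:main}(i)).
\item We use the same lemmas to reach vanishing and zero ridge penalties, where the second layer need not be bounded (Theorem~\ref{thm:main}(ii)).
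\item We show that the covariance assumption of \cite{DD} conflicts with its data model, and that our weaker version does not (Remarks~\ref{rem:implies} and~\ref{rem:empty}).
\end{enumerate}

\section{Related Work}

\paragraph{In-context learning with Transformers}
The reduction of linear attention to a feature map comes from \cite{zhang,lu}, and \cite{letey} studies it on nonlinear tasks without an MLP. A polynomial equivalence for a head with an untrained first layer is stated in \cite{DDb}, with the proof omitted. For the trained head, the only proof we know of is the one in \cite{DD}.

\paragraph{Polynomial models}
The two-stage training scheme follows \cite{ba}. For Gaussian and Gaussian-mixture inputs, \cite{moniri,DDa} obtain polynomial models whose degree grows with the step size. The principle that near-orthogonality turns high-degree terms into a multiple of the identity goes back to \cite{elkaroui}. Wang and Zhu \cite{WZ} apply it to nearly orthogonal data when the width far exceeds the sample size, and Lemma~\ref{lem:hermite} is a version of it for neurons. Replacing only the higher-order part of the features by a Gaussian is also a step in \cite{wen}.

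\paragraph{Gaussian universality}
Our proof of Theorem~\ref{thm:main}(ii) borrows known methods, though it uses no universality theorem. Replacing one sample at a time is Lindeberg's method \cite{chatterjee,HL}, and adding a multiple of the test error to the objective is a device of \cite{HL,MS}. That resolvent comparisons need only second moments and concentrated quadratic forms is familiar from \cite{BZ}. The closest argument we know is the conditional comparison of Young, Mont\'ufar and Sonthalia \cite{YMS}. Their application to one-step training has spiked Gaussian inputs, a positive penalty, and an activation that is already a polynomial.

\section{Problem formulation}

We use the model of \cite{DD}. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $Z\sim\cN(0,1)$. The letters $K$ and $c$ denote positive constants that may change from line to line.

\subsection{Data model}

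To form a prompt, draw a source $s\in\{0,\dots,\cS-1\}$ with probability $\rho_s$, and then a task $\xi\neq0$ from a Gaussian law on $\R^d$ that depends on $s$. Independently for $1\le i\le\ell+1$, draw
\[
x_i\sim\cN(0,\Sigma_s),\qquad \epsilon_i\sim\cN(0,\Delta_s^2),\qquad
y_i=\phi_s\Big(\frac{\xi^Tx_i}{\|\xi\|\,\|\Sigma_s\|^{1/2}}\Big)+\epsilon_i .
\]
The quantities $\cS,\rho_s,\phi_s,\Delta_s$ do not depend on $d$. We call $(s,\xi,(x_i,y_i)_{i\le\ell})$ the \emph{context}, $x:=x_{\ell+1}$ the \emph{query}, and $y:=y_{\ell+1}$ the \emph{label}. The inputs are centered, as in the analysis of \cite{DD}; Appendix~\ref{app:mean} allows a mean.

\subsection{Transformer model}

Linear attention maps the prompt to the vector written $\mathrm{vec}(H_Z)$ in \cite{DD}, namely
\[
h=b\otimes x\in\R^{d(d+1)},\qquad b=\frac1\ell\sum_{i\le\ell}b_i,\qquad
b_i=\begin{bmatrix}y_ix_i\\ y_i^2\end{bmatrix}.
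\]
Put $C:=\Cov(h)=\E[hh^T]$ and $t:=\Tr C$. The MLP head predicts $k^{-1/2}w^T\sigma(Fh)$, where $F$ has rows $f_1,\dots,f_k$.

\paragraph{Training procedure}
Starting from $(F,w^0)$, one gradient step on $n$ prompts $(\tilde h_j,\tilde y_j)$ gives the matrix $\hat F$ with rows $\hat f_i=f_i+\eta g_i$, where
\begin{equation}\label{eq:grad}
g_i=\frac{w_i^0}{\sqrt k}\cdot\frac1n\sum_{j\le n}(\tilde y_j-o_j)\,\sigma'(f_i^T\tilde h_j)\,\tilde h_j,
\qquad o_j=\frac{1}{\sqrt k}(w^0)^T\sigma(F\tilde h_j).
\end{equation}
The features of a prompt are then $\psi:=k^{-1/2}\sigma(\hat Fh)$. Given $n$ new prompts with features $\psi_j$ and labels $y^j$, the second layer $\hat w$ minimizes
\begin{equation}\label{eq:ridge}
\frac1n\sum_{j\le n}(y^j-w^T\psi_j)^2+\lambda\|w\|^2 .
\end{equation}
When $\lambda=0$ we take the minimizer of least norm.

\paragraph{Polynomial model}
Let $H_j$ be the probabilist's Hermite polynomials and $c_j:=\E[\sigma(Z)H_j(Z)]$. Define
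\[
\sigma_p:=\sum_{j\le p}\frac{c_j}{j!}H_j,\qquad
\hat\sigma_p(u):=\sigma_p(u)+c_p^*z,\qquad
(c_p^*)^2:=\E[\sigma(Z)^2]-\E[\sigma_p(Z)^2],
\]
with an independent $z\sim\cN(0,1)$ for each neuron and prompt. The polynomial model has features $\psi^\circ:=k^{-1/2}\hat\sigma_p(\hat Fh)$. Its second layer $\hat w^\circ$ minimizes \eqref{eq:ridge} with $\psi_j^\circ$ in place of $\psi_j$.

\subsection{Evaluating ICL performance}

Let $\Et$ average over a new prompt whose source is uniform, with all training randomness held fixed. Set
\[
\cR(w):=\Et(y-w^T\psi)^2,\qquad \cR^\circ(w):=\Et(y-w^T\psi^\circ)^2 .
\]
The ICL errors of the two models are $\cE:=\cR(\hat w)$ and $\cE^\circ:=\cR^\circ(\hat w^\circ)$.

\section{Main results}

We first state the assumptions and compare them with those of \cite{DD}. We then give two lemmas and deduce the equivalence from them.

\subsection{Assumptions}

We write $X=\Os(a)$ if $\|X\|_{L^q}\le K_qa$ for every finite $q$. The bound must be uniform in $d$ and in all indices, and must hold for each source of the prompt in question. Such bounds can be added, multiplied, and passed through conditional expectations.

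\begin{assumption}[Proportional limit and inputs]\label{as:dim}
As $d\to\infty$, the ratios $\ell/d$, $n/d^2$ and $k/n$ have limits in $(0,\infty)$. Also $\|\Sigma_s\|^2=O(d)$ and $\Tr\Sigma_s\asymp d$.
\end{assumption}

\begin{assumption}[Joint scaling]\label{as:step}
$\eta\|C\|=o(d^2)$.
\end{assumption}

\begin{assumption}[Initialization and nonlinearities]\label{as:init}
The vectors $w^0\sim\cN(0,I/k)$ and $f_i\sim\cN(0,I/t)$ are independent. The functions $\phi_s$ and $\sigma$ are Lipschitz, and $\sigma'$ is a bounded version of the derivative.
\end{assumption}

These are Assumptions 4.1, 4.2 and 4.5--4.8 of \cite{DD}, except that we bound only the first derivative of $\sigma$, so ReLU is allowed. Their Assumption 4.3 is not needed. We replace their Assumption 4.4 with the following.

\begin{assumption}[Covariance of the attention output]\label{as:cov}
Let $C_{s,\xi}:=\Cov(h\mid s,\xi)$. For some $\delta\in(0,1/4]$,
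\[
\Tr C_{s,\xi}/t=1+\Os(d^{-\delta}),\qquad \|C_{s,\xi}\|=\Os(\|C\|),\qquad \E[y^2\mid s,\xi]\ge c .
\]
\end{assumption}

Thus the size of the attention output should depend little on the source and the task. The original proof also relies on this when it identifies $\Tr C_{s,\xi}$ with $t$ \cite[Corollary B.2]{DD}.

\begin{remark}[The original assumption implies ours]\label{rem:implies}
Assumption 4.4 of \cite{DD} asks that the matrices $\Cov(h\mid s)=\E[bb^T\mid s]\otimes\Sigma_s$ have equal traces, and that each be the identity plus a positive semidefinite matrix of bounded rank. If $\Sigma_s$ had two distinct eigenvalues, at least $d+1$ eigenvalues of this Kronecker product would differ from $1$. Hence $\Sigma_s=v_sI$, with $v_s\asymp1$.

By rotation invariance, $\Tr C_{s,\xi}$ then does not depend on $\xi$, so it equals $t$. The constant $\E[y^2\mid s,\xi]=\E\phi_s(Z)^2+\Delta_s^2$ is positive, since otherwise $h=0$. The last coordinate of $b$ has this constant as its mean, so $\|C\|\ge c$. Finally,
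\begin{equation}\label{eq:iso}
\E[\|b\|^2\mid s,\xi]\le\|\E[b_1\mid s,\xi]\|^2+\E[\|b_1\|^2\mid s,\xi]/\ell\le K,
\end{equation}
so $\|C_{s,\xi}\|\le K$. Thus Assumption~\ref{as:cov} holds with $\delta=1/4$.
\end{remark}

\begin{remark}[A weaker assumption is needed]\label{rem:empty}
Inequality \eqref{eq:iso} gives $t=O(d)$, whereas $\Cov(h\mid s)\succeq I$ gives $t\ge d(d+1)$. As printed, Assumption 4.4 of \cite{DD} therefore cannot hold for large $d$. We make no use of this contradiction. The second paragraph of Remark~\ref{rem:implies} shows that Assumption~\ref{as:cov} does hold, for example, whenever the inputs are isotropic and the sources have equal nonzero traces, whatever the task distributions are.
\end{remark}

\subsection{Asymptotic equivalence}

All our error terms are controlled by
\[
\theta:=\eta\|C\|/k+d^{-\delta},\qquad\text{which satisfies}\qquad d^{-1/4}\le\theta\to0 .
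\]
Take a prompt independent of $\hat F$, and write its query as $x=\Sigma_s^{1/2}\zeta$ with $\zeta\sim\cN(0,I_d)$. Then $h=T\zeta$, where $T:=b\otimes\Sigma_s^{1/2}$ depends only on the context. Hence
\[
\hat f_i^Th=a_i^T\zeta,\qquad a_i:=T^T\hat f_i\in\R^d\qquad(1\le i\le k).
\]
Let $a_0$ be a unit vector of which $\Sigma_s^{1/2}\xi$ is a multiple. The label depends on $\zeta$ only through $a_0^T\zeta$. We write $\Ex$ for the expectation over $\zeta$, the noise in the label, and the noise $z$ of this prompt, with everything else fixed. The first lemma contains all that we need about attention and the gradient step.

\begin{lemma}[Near-orthonormality given the context]\label{lem:gram}
For $0\le i,j\le k$, we have $a_i^Ta_j=\one\{i=j\}+\Os(\theta)$.
\end{lemma}
\begin{proof}
Before the step, $a_1,\dots,a_k$ are independent Gaussian vectors given the context. The step moves each by $\Os(\eta\|C\|/k)$. Appendix~\ref{app:gram} gives the calculation.
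\end{proof}

It follows that a function of one neuron with no low Hermite modes is almost uncorrelated with the label and with any function of another neuron.

\begin{lemma}[Decorrelation]\label{lem:hermite}
Let $r$ be a continuous function of polynomial growth with $\E[r(Z)H_l(Z)]=0$ for $0\le l\le p$. Let $i\ge1$ and $j\ge0$ be distinct, and let $Y=\Os(1)$ depend on $\zeta$ only through $a_j^T\zeta$. Then
\[
\Ex[r(a_i^T\zeta)\,Y]=\Os(\theta^{m}),\qquad m:=\lfloor p/2\rfloor+1 .
\]
\end{lemma}
\begin{proof}
The function $u(\mu,v):=\E\, r(\mu+\sqrt v\,Z)$ is smooth for $v>0$. It satisfies $\partial_vu=\frac12\partial_\mu^2u$ and $\partial_\mu^lu(0,1)=\E[r(Z)H_l(Z)]$. Hence all its derivatives of order less than $m$ vanish at $(0,1)$. With $\kappa:=|\mu|+|v-1|$, Taylor's theorem for $\kappa\le1/2$ and polynomial growth for $\kappa>1/2$ give
\[
|u(\mu,v)|\le K\kappa^m(1+\kappa)^K\qquad(\mu\in\R,\ v\ge0).
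\]
Write $a_j=\|a_j\|e$ with $\|e\|=1$. By Lemma~\ref{lem:gram},
$\alpha:=a_i^Te=a_i^Ta_j+(1-\|a_j\|)a_i^Te=\Os(\theta)$.
Under $\Ex$ and given $e^T\zeta$, the variable $a_i^T\zeta$ is Gaussian with mean $\alpha e^T\zeta=\Os(\theta)$ and variance $\|a_i\|^2-\alpha^2=1+\Os(\theta)$. So the conditional mean of $r(a_i^T\zeta)$ is $\Os(\theta^m)$. Multiply by $Y$ and average.
\end{proof}

We can now state and prove the equivalence.

\begin{theorem}[Equivalent polynomial model]\label{thm:main}
Under Assumptions~\ref{as:dim}--\ref{as:cov}, we have $\cE-\cE^\circ\to0$ in probability in each of the following cases.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The degree $p\ge0$ is any fixed integer. Either $\lambda>0$ is fixed, or $\lambda\ge0$ is fixed and both second layers are fitted over the same closed convex subset of a ball $\{\|w\|\le K\}$.
\item The penalty $\lambda=\lambda_d\ge0$ is any sequence such that $\lim k/n\ne1$ or $\liminf n\lambda>0$, and the second layers are unconstrained. All $\rho_s$ are positive, $\eta\|C\|=O(d^{2-a})$ for some $a\in(0,\delta]$, and $p\ge2\lceil2/a\rceil$ is fixed.
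\end{enumerate}
\end{theorem}

\begin{proof}
We prove (i) here, and (ii) in Appendices~\ref{app:small} and~\ref{app:zero}. Let $\varphi$ be either $\psi$ or $\psi^\circ$, and put $\bar\psi:=c_0k^{-1/2}(1,\dots,1)^T$ and $u:=\varphi-\bar\psi$. Apply Lemma~\ref{lem:hermite}, in degree $0$, to $\sigma-c_0$ or $\sigma_p-c_0$. It shows that the off-diagonal entries of $\Ex[uu^T]$ are $\Os(\theta/k)$. The diagonal entries are $\Os(1/k)$, so
\begin{equation}\label{eq:frob}
\|\Ex[uu^T]\|_F=\Os(\theta+k^{-1/2})=\Os(\theta).
\end{equation}
This bound survives averaging over training or test contexts. Moreover, $n^{-1}\sum_ju_ju_j^T$ differs from its mean given $\hat F$ by at most $\E\|u\|^4/n=O(1/n)$ in expected squared Frobenius norm. Hence, uniformly over $\|w\|\le K$, the mean square of $w^Tu$ is $o_P(1)$, both on the training set and under $\Et$.

By this fact and the law of large numbers for the labels, both training objectives equal $J(w)+o_P(1)$, where
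\[
J(w):=\E(y-w^T\bar\psi)^2+\lambda\|w\|^2,
\]
and both $\cR(w)$ and $\cR^\circ(w)$ equal $\Et(y-w^T\bar\psi)^2+o_P(1)$. These approximations are uniform over $\|w\|\le K$.

If $\lambda>0$, comparison with $w=0$ puts both unconstrained minimizers in such a ball with probability tending to one. So in either case $\hat w$ and $\hat w^\circ$ minimize $J$ over one bounded convex set, up to $o_P(1)$. Their midpoint lies in that set, and therefore
\[
\frac14\big(\bar\psi^T(\hat w-\hat w^\circ)\big)^2\le\frac{J(\hat w)+J(\hat w^\circ)}2-J\Big(\frac{\hat w+\hat w^\circ}2\Big)=o_P(1).
\]
This gives $\cE-\cE^\circ=o_P(1)$. Both errors are $\Os(1)$, so the convergence also holds in mean.
\end{proof}

Together with Remark~\ref{rem:implies}, part (i) proves \cite[Theorem 4.12]{DD} for every fixed $\lambda>0$. It also proves it for $\lambda=0$ in the form treated there. Indeed, the original central limit theorem and Assumption D.3 confine the second layer to the convex set $\{\|w\|=O(1),\ \|w\|_\infty=O(k^{-\epsilon})\}$. Part (i) puts no condition on the mixing ratios, on the limit of $k/n$, or on the rate in Assumption~\ref{as:step}.

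The proof also explains why this regime is easy. With the normalization \eqref{eq:ridge} and a fixed $\lambda>0$, both models asymptotically predict the constant $c_0^2\,\E y/(c_0^2+\lambda)$. Nonconstant predictions require a smaller penalty, and the simulations in \cite[Figure 2]{DD} have $n\lambda=0.16$. This is the reason for part (ii), which includes $\lambda\asymp1/n$ and $\lambda=0$. A power saving like the one it assumes is also used in \cite[Appendix E]{DD} and \cite[Theorem 4]{DDa}.

For an unconstrained second layer with $\lambda=0$ or $\lambda\to0$, we make no claim in three cases: when there is no power saving, when a source is absent from training, and when $k/n\to1$ with $\liminf n\lambda=0$. The original argument needs a bounded second layer and does not reach these cases either.

\section{Conclusion}

The polynomial equivalence for Transformers with an MLP head can be proved without Gaussian universality theorems. Given the context, the neurons are functions of Gaussian variables with small pairwise correlations, and the gradient step preserves this property. For a bounded second layer, one Frobenius-norm estimate finishes the proof. For an unbounded one, the same property matches the conditional second moments of the two models closely enough to exchange their samples one at a time.

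\appendix
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\section*{Deferred proofs}

Appendix~\ref{app:gram} proves Lemma~\ref{lem:gram}, which completes the proof of Theorem~\ref{thm:main}(i). Appendices~\ref{app:small} and~\ref{app:zero} prove part (ii), and Appendix~\ref{app:mean} treats inputs with a mean. We quote three standard inequalities, whose constants do not depend on the dimension. The third is needed only for part (ii).

\begin{enumerate}[label=(T\arabic*)]
\item \emph{Burkholder's inequality} \cite{burkholder}, applied to the Doob martingale. Let $Y$ be a Euclidean-valued function of finitely many independent variables, and let $Y_i$ be a function of all but the $i$-th. For $q\ge2$,
$\|Y-\E Y\|_{L^q}^2\le K_q\sum_i\|Y-Y_i\|_{L^q}^2$.
\item \emph{The Gaussian Poincar\'e inequality in $L^q$} \cite{pisier}. For a standard Gaussian vector $\zeta$, an integrable locally Lipschitz function $f$, and $q\ge2$,
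$\|f(\zeta)-\E f(\zeta)\|_{L^q}\le K_q\|\nabla f(\zeta)\|_{L^q}$.
\item \emph{The matrix Chernoff bound} \cite[Theorem 1.1]{tropp}. Let $Y_j$ be independent symmetric $k\times k$ matrices with $0\preceq Y_j\preceq I/L$ and $\sum_j\E Y_j=I$. Then $\sum_jY_j\succeq I/2$ with probability at least $1-ke^{-L/8}$.
\end{enumerate}

\section*{Notation}

The following conventions are used from Appendix~\ref{app:small} onward. We write $X\prec a$ if $X=\Os(d^\kappa a)$ for every $\kappa>0$. A maximum of $O(d^2)$ variables that are $\Os(a)$ is $\prec a$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(d^{-K})$ for every $K$. By Markov's inequality, $X\prec a$ implies $|X|\le d^\kappa a$ w.o.p. By Cauchy--Schwarz, a variable that is $\Os(d^K)$ contributes less than any power of $d$ on the complement of such an event. In particular, for $a\ge d^{-K}$,
\begin{equation}\label{eq:product}
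U\prec a,\quad 0\le Y=\Os(d^K),\quad \E Y\prec1\qquad\Longrightarrow\qquad \E[|U|Y]\prec a .
\end{equation}
Put $L:=\lceil\log^2d\rceil$. For independent vectors $v_j\in\R^k$ with $\|v_j\|\le1$,
\begin{equation}\label{eq:chernoff}
M:=\sum_j\E[v_jv_j^T]\preceq2\sum_jv_jv_j^T+LI\qquad\text{w.o.p.}
\end{equation}
To see this, append $L$ copies of $I$ to the matrices $v_jv_j^T$, conjugate by $(M+LI)^{-1/2}$, and apply (T3).

\section{Near-orthonormality given the context}\label{app:gram}

We prove Lemma~\ref{lem:gram} by bounding in turn the context vector, the gradient rows, and the inner products.

\paragraph{The context vector}
Condition on $(s,\xi)$. The argument of $\phi_s$ is a centered Gaussian of variance at most $1$, so $y_i=\Os(1)$. Hence $\|b_i\|=\Os(d^{1/2})$, and $v^Tb_i=\Os(d^{1/4})$ for each fixed unit vector $v$. Let $\beta:=\|\E[b\mid s,\xi]\|$, and note that $\beta\ge\E[y^2\mid s,\xi]\ge c$. By (T1), $\|b\|=\Os(\beta)$. The vector $b_{-i}:=b-b_i/\ell$ is independent of $b_i$, so
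\[
\|b\|^2-\|b_{-i}\|^2=2b_i^Tb_{-i}/\ell+\|b_i\|^2/\ell^2=\Os(\beta d^{-3/4}).
\]
By (T1) again, $\|b\|^2$ lies within $\Os(\beta d^{-1/4})$ of its conditional mean, which is at least $\beta^2\ge c\beta$. All constants here are uniform in $(s,\xi)$.

The matrix $C_{s,\xi}=\E[bb^T\mid s,\xi]\otimes\Sigma_s$ has trace $\E[\|b\|^2\mid s,\xi]\Tr\Sigma_s$ and norm at least $\beta^2\|\Sigma_s\|$. Removing the conditioning and using Assumption~\ref{as:cov}, we obtain
\begin{equation}\label{eq:b}
\|b\|^2\Tr\Sigma_s/t=1+\Os(d^{-\delta}),\qquad \|T\|^2=\|b\|^2\|\Sigma_s\|=\Os(\|C\|).
\end{equation}
In particular $\|h\|=\|b\|\|x\|=\Os(\sqrt t)$, and so $f_i^Th=\Os(1)$.

\paragraph{The gradient rows}
Given $F$ and $\tilde h_j$, the output $o_j$ is a centered Gaussian of variance $\|\sigma(F\tilde h_j)\|^2/k^2$. So $o_j=\Os(k^{-1/2})$, and the terms containing $o_j$ contribute $\Os(\sqrt{t/k})$ to the average in \eqref{eq:grad}.

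The remaining terms $\tilde y_j\sigma'(f_i^T\tilde h_j)\tilde h_j$ are i.i.d.\ given $f_i$. By Cauchy--Schwarz, the component of their mean along a unit vector $v$ is at most $K(v^TCv)^{1/2}\le K\|C\|^{1/2}$. By (T1), their average lies within $\Os(\sqrt{t/n})$ of this mean. Since $t\le d(d+1)\|C\|$ and $w_i^0=\Os(k^{-1/2})$, we conclude that $\|g_i\|=\Os(\|C\|^{1/2}/k)$. With \eqref{eq:b}, this gives
\begin{equation}\label{eq:move}
\|a_i-T^Tf_i\|\le\eta\|T\|\|g_i\|=\Os(\eta\|C\|/k).
\end{equation}

\paragraph{The inner products}
Given the context, the vectors $T^Tf_i$ are i.i.d.\ $\cN(0,\Gamma)$ with $\Gamma=\|b\|^2\Sigma_s/t$. By \eqref{eq:b} and Assumption~\ref{as:dim}, $\Tr\Gamma=1+\Os(d^{-\delta})$ and $\|\Gamma\|=\Os(d^{-1/2})$. So (T2) gives $\|T^Tf_i\|^2=\Tr\Gamma+\Os(d^{-1/4})$. If $v$ is $a_0$, or $T^Tf_j$ with $j\ne i$, then $v^TT^Tf_i$ is conditionally $\cN(0,v^T\Gamma v)$ and hence is $\Os(d^{-1/4})$. Combining these estimates with \eqref{eq:move} proves the lemma. \qed

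\section{Equivalence for small penalties}\label{app:small}

In this appendix and the next, we assume the hypotheses of Theorem~\ref{thm:main}(ii). They give $\theta=O(d^{-a})$ and $\theta^{\lfloor p/2\rfloor+1}=O(\theta/k)$. As before, $\varphi$ stands for either $\psi$ or $\psi^\circ$. We first record what the two feature maps have in common.

\begin{lemma}[Conditional moments and concentration]\label{lem:moments}
We have
\begin{equation}\label{eq:match}
\|\Ex[\psi\psi^T-\psi^\circ(\psi^\circ)^T]\|+\|\Ex[y(\psi-\psi^\circ)]\|\prec\theta/k .
\end{equation}
If a symmetric matrix $A$ and a vector $v$ have norm at most $1$ and are held fixed by $\Ex$, then
\begin{equation}\label{eq:conc}
\varphi^TA\varphi-\Ex[\varphi^TA\varphi]\prec\sqrt\theta,\qquad v^T(\varphi-\bar\psi)\prec\sqrt\theta .
\end{equation}
Moreover, $\|\varphi\|\le K$ w.o.p.
\end{lemma}
\begin{proof}
Let $X_i:=a_i^T\zeta$ and $r:=\sigma-\sigma_p$. For $i\ne j$, the $(i,j)$ entry of the matrix in \eqref{eq:match} is
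\[
k^{-1}\Ex[r(X_i)\sigma(X_j)+\sigma_p(X_i)r(X_j)]=\Os(\theta/k^2)
\]
by Lemma~\ref{lem:hermite}. So its off-diagonal part has Frobenius norm $\Os(\theta/k)$. Since $\|a_i\|=1+\Os(\theta)$, the choice of $c_p^*$ makes both $\Ex\sigma(X_i)^2$ and $\Ex\hat\sigma_p(X_i)^2$ equal to $\E\sigma(Z)^2+\Os(\theta)$. So the diagonal part has norm $\prec\theta/k$. The vector in \eqref{eq:match} has entries $k^{-1/2}\Ex[y\,r(X_i)]$, and Lemma~\ref{lem:hermite} with $j=0$ bounds its norm by $\Os(\theta/k)$.

Let $W$ have rows $a_1,\dots,a_k$. Lemma~\ref{lem:gram} gives $\|W\|^2\le\|WW^T\|_F=\Os(k\theta)$. Also $\sigma$ is Lipschitz and $\max_i|\sigma_p'(X_i)|\prec1$. Hence the Jacobian of $\varphi$ with respect to $(\zeta,z)$ has norm $\prec\sqrt\theta$. Since $\|\varphi\|=\Os(1)$, (T2) gives the first bound in \eqref{eq:conc}. It also gives the second, because $\|\Ex\varphi-\bar\psi\|^2=\Os(\theta)$ by \eqref{eq:frob} and Jensen's inequality. For the last claim, take $A=I$ and use $\Ex\|\varphi\|^2=\E\sigma(Z)^2+\Os(\theta)$.
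\end{proof}

A \emph{design} is a deterministic choice of $\varphi_j\in\{\psi_j,\psi_j^\circ\}$ for all $n$ second-stage prompts, or for all but one. Let $S:=\Et[\psi\psi^T]$. The next lemma takes the place of the differentiability hypothesis of \cite{DD}.

\begin{lemma}[The training features control the test features]\label{lem:cover}
For each design, $nS\preceq K\big(\sum_j\varphi_j\varphi_j^T+LI\big)$ w.o.p.
\end{lemma}
\begin{proof}
Since all $\rho_s$ are positive, $\E[\psi_j\psi_j^T\mid\hat F]\succeq cS$. By Lemma~\ref{lem:moments}, the truncated vectors $v_j:=\varphi_j\one\{\|\varphi_j\|\le K\}$ therefore satisfy $\E[v_jv_j^T\mid\hat F]\succeq cS-I/n$ w.o.p. Apply \eqref{eq:chernoff} to the vectors $v_j/K$, given $\hat F$.
\end{proof}

We can now exchange the samples.

\begin{lemma}[Sample replacement]\label{lem:swap}
If $\gamma:=n\lambda\ge(\log d)^{-K}$ for some constant $K$, then $\E|\cE-\cE^\circ|\prec\theta^{1/4}$.
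\end{lemma}
\begin{proof}
For a design and a number $\tau\in[0,1]$, consider
\begin{equation}\label{eq:value}
\min_w\Big\{\sum_j(y^j-w^T\varphi_j)^2+\gamma\|w\|^2+n\tau\cR(w)\Big\}.
\end{equation}
Call this value $V_\tau$ for the design $(\psi_j)_{j\le n}$, and $V_\tau^\circ$ for $(\psi_j^\circ)_{j\le n}$.

\emph{Step 1: size of the minimizer.}
Let $A:=\sum_j\varphi_j\varphi_j^T+\gamma I$, and let $B$ be the least number with $nS\preceq BA$. Lemma~\ref{lem:cover} and the crude bound $B\le n\Tr S/\gamma$ give $B\prec1$. Comparison with $0$ shows that the minimizer $w$ satisfies $w^TAw=\Os(n)$. Hence, using \eqref{eq:match} for the last estimate,
\begin{equation}\label{eq:apriori}
\|w\|^2\prec n,\qquad w^TSw\prec1,\qquad \cR(w)\prec1,\qquad \cR(w)-\cR^\circ(w)\prec\theta .
\end{equation}

\emph{Step 2: replacing one sample.}
Take a design that omits one prompt. Let $w$ be its minimizer and $Q:=(A+n\tau S)^{-1}$, so that $\|Q\|\le1/\gamma\prec1$. Inserting the omitted prompt, with features $\varphi$ and label $y$, raises \eqref{eq:value} by exactly
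\[
D(\varphi):=\min_v\big\{v^TQ^{-1}v+(e(\varphi)-v^T\varphi)^2\big\}
=\frac{e(\varphi)^2}{1+\varphi^TQ\varphi},\qquad e(\varphi):=y-w^T\varphi .
\]
The training law is at most $\cS$ times the test law, so $\E e(\varphi)^2\prec1$ by \eqref{eq:apriori}. By \eqref{eq:match} and \eqref{eq:conc}, both choices of $\varphi$ satisfy $\varphi^TQ\varphi-\bar q\prec\sqrt\theta$ with the same $\bar q:=\Ex[\psi^TQ\psi]\ge0$. Thus \eqref{eq:product} gives
\[
\E\Big|D(\varphi)-\frac{e(\varphi)^2}{1+\bar q}\Big|\prec\sqrt\theta .
\]
By \eqref{eq:match} and $\|w\|^2\prec n$, we also have $\Ex[e(\psi)^2-e(\psi^\circ)^2]\prec\theta$. Hence $\E|\Ex[D(\psi)-D(\psi^\circ)]|\prec\sqrt\theta$. Summing over $n$ successive replacements yields
\begin{equation}\label{eq:means}
\E\big|\E[V_\tau-V_\tau^\circ\mid\hat F]\big|\prec n\sqrt\theta .
\end{equation}

\emph{Step 3: fluctuations.}
With $w$ as in Step 2, \eqref{eq:conc} gives $w^T(\varphi-\bar\psi)\prec\sqrt{n\theta}$, both for the omitted prompt and for a test prompt. Since $|\Et[w^T\psi]|\le(w^TSw)^{1/2}\prec1$, it follows that $w^T\bar\psi\prec\sqrt{n\theta}$, and then $e(\varphi)^2\prec n\theta$. By \eqref{eq:product}, $\E D(\varphi)^2\le\E e(\varphi)^4\prec n\theta$. Now (T1), applied given $\hat F$, shows that the expected conditional variances of $V_\tau$ and $V_\tau^\circ$ are $\prec n^2\theta$. With \eqref{eq:means}, we get
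\begin{equation}\label{eq:values}
\E|V_\tau-V_\tau^\circ|\prec n\sqrt\theta\qquad\text{uniformly in }\tau\in[0,1].
\end{equation}

\emph{Step 4: recovering the ICL error.}
Take the design $(\psi_j)_{j\le n}$. For any $w$, let $u:=((w-\hat w)^TS(w-\hat w))^{1/2}$. The first two terms in \eqref{eq:value} sum to $V_0+(w-\hat w)^TA(w-\hat w)\ge V_0+nu^2/B$. Cauchy--Schwarz gives $\cR(w)\ge\cR(\hat w)-2u\cR(\hat w)^{1/2}$. Minimizing over $u$ bounds $V_\tau$ from below, and taking $w=\hat w$ bounds it from above:
\[
(1-\tau B)\,\cR(\hat w)\le\frac{V_\tau-V_0}{n\tau}\le\cR(\hat w).
\]
The same holds for $V_\tau^\circ$ and $\hat w^\circ$. By \eqref{eq:apriori} and \eqref{eq:values}, $\E|\cE-\cE^\circ|\prec\tau+\sqrt\theta/\tau+\theta$. Take $\tau=\theta^{1/4}$.
\end{proof}

This proves Theorem~\ref{thm:main}(ii) when $\liminf n\lambda>0$.

\section{Removing the penalty}\label{app:zero}

It remains to treat $\lim k/n\ne1$ with arbitrary $\lambda\ge0$. If $c_p^*=0$ the two models coincide, so assume $c_p^*\ne0$. The noise $z$ gives $\Ex[\psi^\circ(\psi^\circ)^T]\succeq(c_p^*)^2I/k$. By \eqref{eq:match}, both models therefore satisfy
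\begin{equation}\label{eq:floor}
\Ex[\varphi\varphi^T]\succeq cI/k\qquad\text{w.o.p.}
\end{equation}
Fix one model, and let $\Phi$ be its $n\times k$ matrix of training features. We show that a sufficiently small penalty has no effect, by bounding the singular values of $\Phi$ from below. The proof uses uniform row sampling, in the spirit of \cite{cohen}, and the determinant potential familiar from linear bandits \cite{APS}.

\begin{lemma}[Singular values]\label{lem:sing}
For some constant $K$, with probability tending to one, all $\min(n,k)$ singular values of $\Phi$ are at least $\nu:=(\log d)^{-K}$.
\end{lemma}
\begin{proof}
Put $N:=\lfloor(n+k)/2\rfloor$.

\emph{Case $k>n$.} Draw $N$ rows instead of $n$. Let $\Pi_j$ project onto the orthogonal complement of the rows other than $\varphi_j$. Its rank is at least $k-N\ge ck$, so \eqref{eq:floor} and \eqref{eq:conc} give $\|\Pi_j\varphi_j\|^2\ge c$ for all $j$ w.o.p. The vectors $u_j:=\Pi_j\varphi_j/\|\Pi_j\varphi_j\|^2$ then satisfy $\|u_j\|\le K$ and $u_j^T\varphi_l=\one\{j=l\}$.

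Sample $N-n$ indices independently and uniformly. By \eqref{eq:chernoff}, given the rows, w.o.p.
\[
\frac{N-n}{N}\sum_{j\le N}u_ju_j^T\preceq2\sum_{j\text{ sampled}}u_ju_j^T+KLI,
\]
where sampled indices are counted with multiplicity. Evaluate both sides at $v=\sum_j\alpha_j\varphi_j$, where $\alpha$ vanishes on the sampled indices. Since $u_j^Tv=\alpha_j$, we get $\|\alpha\|^2\le KL\|v\|^2$. At least $n$ rows are unsampled, and the first $n$ of them have the law of $\Phi$. This proves the claim.

\emph{Case $n>k$.} Fix $\alpha\in(0,1/2)$ with $(1-\alpha)(1-2\alpha)N\ge(1+\alpha)k$ for large $d$. Set
\[
\omega:=L^{-2/\alpha},\qquad B:=\omega^{\alpha-1},\qquad
A_j:=\omega I+\sum_{l\le j}\varphi_l\varphi_l^T,\qquad q_j:=\varphi_j^TA_{j-1}^{-1}\varphi_j .
\]
Since $\Tr A_N\le Kk$ w.o.p., the AM--GM inequality gives
\[
\prod_{j\le N}(1+q_j)=\det(A_N/\omega)\le(K/\omega)^k .
\]
Hence at least $2\alpha N$ of these $q_j$ are at most $B$. Otherwise the product would exceed $B^{(1-2\alpha)N}\ge\omega^{-(1+\alpha)k}$, which is larger than $(K/\omega)^k$ for large $d$.

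Let $P_j$ be the probability, given $\hat F$ and the first $j$ rows, that a fresh row $\varphi$ has $\varphi^TA_j^{-1}\varphi\le B$. It is nondecreasing in $j$. The martingale sum $\sum_{j\le N}(\one\{q_j\le B\}-P_{j-1})$ has variance at most $N$. So $P_N\ge\alpha$ with probability tending to one.

For a fresh row put $q:=\varphi^TA_N^{-1}\varphi$. By \eqref{eq:conc}, $|q-\Ex q|\le1$ w.o.p. Thus the contexts with $\Ex q\le B+1$ have conditional probability at least $\alpha-o_P(1)$, and on them $q\le B+2$ outside an overwhelmingly unlikely event. Averaging \eqref{eq:floor} over these contexts shows that, with probability tending to one,
\[
\E\big[\varphi\varphi^T\one\{q\le B+2\}\mid\hat F,A_N\big]\succeq cI/k .
\]
Given $\hat F$ and $A_N$, apply \eqref{eq:chernoff} to the vectors $(B+2)^{-1/2}A_N^{-1/2}\varphi_j$ for $N<j\le n$, each replaced by $0$ if its norm exceeds $1$. After conjugating by $A_N^{1/2}$, we get
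\[
cI\preceq2\sum_{j>N}\varphi_j\varphi_j^T+(B+2)LA_N\preceq KBL\,A_n .
\]
Since $1/(BL)=\omega L$, we have $A_n\succeq2\omega I$ for large $d$. That is, $\Phi^T\Phi\succeq\omega I$.
\end{proof}

To finish, let $\mathbf y$ be the vector of training labels, and let $w_\gamma$ be the fitted second layer when $n\lambda=\gamma$. Put $\gamma_0:=\nu^4/L^2$. For $0\le\gamma\le\gamma_0$ and $v:=w_\gamma-w_{\gamma_0}$, the singular value decomposition gives, on the event of Lemma~\ref{lem:sing},
\[
\|w_\gamma\|+\|\Phi w_\gamma\|\le2\|\mathbf y\|/\nu,\qquad
\|v\|+\|\Phi v\|\le2\gamma_0\|\mathbf y\|/\nu^3 .
\]
As $\|\mathbf y\|^2=O_P(n)$, Lemma~\ref{lem:cover} gives $\cR(w_\gamma)=O_P(L/\nu^2)$ and $v^TSv=O_P(L\gamma_0^2/\nu^6)$. Therefore
\[
|\cR(w_\gamma)-\cR(w_{\gamma_0})|\le(v^TSv)^{1/2}\big(\cR(w_\gamma)^{1/2}+\cR(w_{\gamma_0})^{1/2}\big)=O_P(1/L).
\]
By \eqref{eq:match}, $\cR-\cR^\circ=o_P(1)$ at both points. So replacing $n\lambda$ by $\max(n\lambda,\gamma_0)$ changes each model's ICL error by $o_P(1)$. After this replacement Lemma~\ref{lem:swap} applies, which completes the proof of Theorem~\ref{thm:main}(ii). \qed

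\section{Inputs with non-zero mean}\label{app:mean}

Suppose that $x_i\sim\cN(\mu_s,\Sigma_s)$ with $\|\mu_s\|^2=O(d^{1/2})$. Following \cite[Appendix F]{DD}, replace covariances by second moments in $C$, in $C_{s,\xi}$, and in the normalization of the labels. Theorem~\ref{thm:main} then holds under Assumptions~\ref{as:dim}--\ref{as:cov}, read in this way.

Indeed, the first two steps of Appendix~\ref{app:gram} apply with $\Sigma_s+\mu_s\mu_s^T$ in place of $\Sigma_s$. This matrix dominates $\Sigma_s$, and its trace is $(1+O(d^{-1/2}))\Tr\Sigma_s$, so Lemma~\ref{lem:gram} is unchanged. The pre-activation $a_i^T\zeta$ acquires the shift
\[
f_i^T(b\otimes\mu_s)+\eta g_i^T(b\otimes\mu_s)=\Os(d^{-1/4})+\Os(\eta\|C\|/k)=\Os(\theta),
\]
which is held fixed by $\Ex$. It adds $\Os(\theta)$ to the Gaussian mean in the proof of Lemma~\ref{lem:hermite} and to the diagonal moments in the proof of Lemma~\ref{lem:moments}. Both proofs already allow an error of that size, and no other step changes.

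\end{document}
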